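# How Many SNPs Must Be Left Out of the Kinship Matrix? Lower Bounds for Mixed Models under the Coalescent with Recombination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Working with independent SNPs, Wang, Aragam and Xing argue that removing a candidate SNP from the kinship matrix makes little difference when SNPs far outnumber samples. We ask how much must be removed before it does make a difference, when genotypes follow the neutral coalescent with recombination. We consider one chromosome, a fixed variance ratio, a sample size $n$ proportional to the effective number of segments, and $p=n^{1+o(1)}$ common SNPs at uniform positions, with $n/p$ convergent. First, removing the $p^\alpha$ SNPs nearest to the candidate, for $0\le\alpha<1$, asymptotically recovers exactly a fraction $\alpha$ of the log-information lost to linkage. No rule that chooses as many SNPs by position does better. Second, a rule that inspects all the data recovers at most a fraction $4\alpha$, for $\alpha<1/4$. In particular, no choice of $p^{o(1)}$ SNPs improves on removing the candidate alone.

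## 1 Introduction

A linear mixed model (LMM) tests a candidate SNP while a kinship matrix absorbs the effects of the rest of the genome. If the matrix contains the candidate, or SNPs linked to it, it also absorbs part of the signal. This is called proximal contamination (Listgarten et al., 2012). The usual remedies drop the candidate, a window around it, or its whole chromosome (Yang et al., 2014).

Wang, Aragam and Xing (2021) compare keeping the candidate (LMM-simple) with dropping it (LMM-full). From their Theorem 3.2, which assumes i.i.d. genotypes, they conclude that the choice hardly matters when $p\gg n$. On real data they implement LMM-full by dropping the candidate's chromosome. Under linkage, these two kinds of exclusion are the ends of a wide range. This leads to our question: *How far does the insensitivity extend, and how many SNPs must be left out before the lost signal returns?*

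| Method | Other SNPs removed | Limiting information |
|---|---|---|
| LMM-simple | none | $w$ |
| LMM-full | none | $\mathcal I_0=w/(1-\gamma w)$ |
| Any rule | $p^{o(1)}$ | $\mathcal I_0$ |
| Any rule | $p^\alpha$, $\alpha<1/4$ | at most $\mathcal I_{4\alpha}$ |
| Any rule based on positions | $p^\alpha$, $\alpha<1$ | at most $\mathcal I_\alpha$ |
| Nearest SNPs | $p^\alpha$, $\alpha<1$ | $\mathcal I_\alpha=\mathcal I_0^{1-\alpha}\mathcal I_1^{\alpha}$ |
| Unlinked candidate | none | $\mathcal I_1=\mathcal I_0e^{\tau w}$ |

**Table 1.** Information per sample under assumption (2). The constant $w$ solves (3).

Table 1 collects the answers, which we obtain in two steps.

- In §3.1, we find the information along the chromosome after an arbitrary fixed region is removed.
- In §3.2, we let the removed set depend on the candidate. We prove a sharp bound for rules based on positions and a weaker bound for all rules.

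Proofs are in the supplement.

## 2 Background

### 2.1 The mixed model

Let $z_0\in\mathbb R^n$ be the standardized candidate and $z_1,\dots,z_p$ the other SNPs. After removing a set $S\subset\{1,\dots,p\}$, one fits

$$\mathbf y\sim\mathcal N\big(\beta z_0,\ \sigma_u^2(\delta I+K_{-S})\big),\qquad K_{-S}=\frac1p\sum_{j\notin S}z_jz_j^T,$$

where $\delta=\sigma_\epsilon^2/\sigma_u^2$. We write $K=K_{-\emptyset}$ and study the *information*

$$\mathcal I(S)=\frac1n\,z_0^T(\delta I+K_{-S})^{-1}z_0.\tag{1}$$

In the fitted model, $\hat\beta$ has variance $\sigma_u^2/(n\mathcal I(S))$, and the test has noncentrality $n\beta^2\mathcal I(S)/\sigma_u^2$. The information increases with $S$. LMM-full has $S=\emptyset$, while LMM-simple uses $K+z_0z_0^T/p$.

We fix $\delta>0$. Since (1) is uniformly Lipschitz in $\delta$ away from zero, the results also hold for any estimate that converges in probability to $\delta$.

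### 2.2 The kinship matrix

Genotypes come from the ancestral recombination graph (Hudson, 1983; Griffiths and Marjoram, 1997). The chromosome is $[0,\ell]$, where $\ell$ is twice the effective population size times the length in Morgans.

Time runs backward from the $2n$ haplotypes of $n$ diploid individuals. An ancestor $a$ carries at site $x$ the set $B_a(x)$ of haplotypes that inherit $x$ from it. Each pair of ancestors merges at rate 1, taking unions. Each ancestor splits into a left and a right part, at rate 1 per unit length of cut position. The tree at each site is a Kingman coalescent.

The positions $x_0,\dots,x_p$ are independent and uniform. Fix $f_0\in(0,1/3]$. A common ascertainment rule inspects the tree at $x_j$ and picks a clade of frequency $f\in[f_0,1-f_0]$. Every binary tree has such a clade. The rule is otherwise arbitrary and may use independent randomness; for example, it may weight eligible branches by length. The clade gives genotypes $c_j\in\{0,1,2\}^n$, and

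$$z_j=(c_j-2f\mathbf 1)/\sqrt{2f(1-f)}.$$

Throughout, $\ell\to\infty$ and

$$\frac{n\log\ell}{\ell}\to\tau\in(0,\infty),\qquad \frac np\to\gamma\in[0,\infty),\qquad \frac{\log p}{\log\ell}\to1.\tag{2}$$

To leading order, $\ell/\log\ell$ is the effective number of segments of Goddard (2009). The case $\gamma=0$ has $p\gg n$.

Let $w$ be the unique root in $(0,\min(1,1/\gamma))$ of

$$\delta w=(1-w)(1-\gamma w)e^{-\tau w},\tag{3}$$

and put

$$\mathcal I_\alpha=\frac{1-w}{\delta}\,e^{-(1-\alpha)\tau w},\qquad 0\le\alpha\le1.$$

## 3 Error Analysis of SNP Exclusion

### 3.1 Excluding a Fixed Region

For a measurable $F\subset[0,\ell]$, let $\mathcal I(F)$ be the information after all SNPs in $F$ are removed. Let $\mu$ be the uniform distribution on $[0,\ell]$, and define

$$\bar\lambda=\int\lambda\,d\mu,\qquad \mathcal T\lambda(x)=n\int\frac{\lambda(x')}{1+2|x-x'|}\,\mu(dx').$$

**Theorem 3.1.** *Assume (2). The equations*

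$$\psi=\frac{1-\bar\lambda}{\delta}\,e^{-\mathcal T\lambda},\qquad \lambda=\mathbf 1_{F^c}\,\frac{\psi}{1+\gamma\psi}\tag{4}$$

*have a unique positive solution $\psi_F$, and $\mathbb E|\mathcal I(F)-\psi_F(x_0)|\to0$ uniformly over deterministic $F$.*

The kernel of $\mathcal T$ is Sved's (1971) approximation to the squared correlation between two loci. The information therefore decays exponentially in a weighted linkage disequilibrium score of the retained SNPs. The case $F=\emptyset$ supplies our benchmarks.

**Proposition 3.2.** *Assume (2). In probability, the information tends to $w$ for LMM-simple and to $\mathcal I_0$ for LMM-full. If the candidate instead comes from an independent tree, then $\mathcal I(\emptyset)\to\mathcal I_1$.*

### 3.2 Excluding SNPs Separately for Each Candidate

Call $S$ *map-based* if it is a function of $x_0,\dots,x_p$ and independent randomness. It need not be a window.

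**Theorem 3.3.** *Assume (2), and let $m=p^{\alpha+o(1)}$ with $0\le\alpha<1$.*

*(a) If $S$ consists of the $m$ SNPs nearest to the candidate, then $\mathcal I(S)\to\mathcal I_\alpha$ in probability.*

*(b) Every map-based $S$ with $|S|\le m$ satisfies $\mathcal I(S)\le\mathcal I_\alpha+o_P(1)$.*

One can also choose $S$ from the data, for instance by observed correlation with the candidate. The next bound covers every such choice.

**Theorem 3.4.** *Assume (2), and let $m=p^{\alpha+o(1)}$ with $0\le\alpha<1/4$. Then*

$$\max_{|S|\le m}\mathcal I(S)\le\mathcal I_{4\alpha}+o_P(1).$$

These results have three consequences.

- When $\gamma=0$, LMM-simple and LMM-full have the same limiting information, in line with Wang, Aragam and Xing. Removing any further $p^{o(1)}$ SNPs leaves it unchanged. This range cannot be enlarged to $p^\alpha$ for any fixed $\alpha>0$.
- Agreement between the two methods does not show that contamination is small. When $\gamma=0$, both keep only a fraction $e^{-\tau w}$ of the information of an unlinked candidate, and this fraction tends to zero as $\tau\to\infty$. For $\delta=1$, $\gamma=0$ and $\tau=10$, we have $\mathcal I_0\approx0.16$, $\mathcal I_{1/2}\approx0.37$ and $\mathcal I_1\approx0.84$.
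- To reach $\mathcal I_1$, a map-based rule needs a budget of $p^{1-o(1)}$ SNPs, and any rule needs at least $p^{1/4-o(1)}$.

## 4 Discussion

### 4.1 Earlier Work

Listgarten et al. (2012) demonstrated proximal contamination empirically and gave a fast algorithm for removing windows. The closest quantitative work is that of Yang et al. (2014), who approximate mean test statistics with and without the candidate through an effective number of independent markers. That description corresponds formally to $\tau=0$, where $\mathcal I_\alpha$ does not depend on $\alpha$. The random matrix analysis of Jiang et al. (2016) also assumes independent SNPs. We know of no earlier limit theorem for the window size, or lower bound over exclusion rules.

Several of our tools are borrowed. Writing genotype covariances through genealogies follows McVean (2009). Following a resolvent along characteristics is standard in random matrix theory (von Soosten and Warzel, 2019). For $\gamma=0$, equation (3) is the relation satisfied by the free multiplicative Brownian motion of Biane (1997). Comparing two copies of a process in one environment is a standard device for random walks in random environments (Bolthausen and Sznitman, 2002).

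### 4.2 Interpretation and Limitations

The cohorts of Wang, Aragam and Xing have fewer than 500 individuals. A conventional human value $\ell\approx7\times10^5$ gives $\tau<0.01$, which is consistent with the overlap they observe between methods. The same calibration gives $\tau\approx10$ for 500,000 individuals. These figures are only indicative: our model has one chromosome and constant population size, the asymptotics are logarithmic, and we report no simulations.

Removing neighbours also changes the fitted null model. If the removed SNPs have effects, the test responds to them too. The recovered information thus serves to detect an associated locus, rather than to single out one SNP within it.

We do not know whether $4\alpha$ in Theorem 3.4 can be replaced by $\alpha$.

## 5 Conclusion

In regime (2), each logarithmic scale of distance contributes equally to the loss of log-information. Removing the $p^\alpha$ nearest SNPs undoes a fraction $\alpha$ of that loss, which is optimal among map-based rules. Leaving out one SNP and leaving out everything linked to it differ by the factor $e^{\tau w}$, even when $p\gg n$.

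---

# Supplement

## S1 Preliminary Estimates

Constants $c,C>0$ depend only on fixed parameters. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms. Unmarked integrals over sites are with respect to $\mu$.

Let $\mathcal F_t$ be the history of the graph and $\mathcal L$ its generator. The number of ancestors is dominated by a Yule process, so Dynkin's formula applies to the bounded functionals below.

Let $P=I-\mathbf{11}^T/n$. Let $U:\mathbb R^{2n}\to\mathbb R^n$ add the two coordinates of each individual, divide by $\sqrt2$, and apply $P$. Then $UU^T=P$ and $U\mathbf 1=0$. A SNP with clade $B$ equals $U\mathbf 1_B/\sqrt{f(1-f)}$, so $|z_j|^2\le2n$.

At time $t$, put $u_a(x)=U\mathbf 1_{B_a(x)}$ and $f_a(x)=|B_a(x)|/(2n)$. Let $N_t(x)$ count the nonempty blocks $B_a(x)$. For symmetric $A$, define

$$H_t(x)=\sum_af_a(x)^2,\qquad \omega_t(x,x')=\sum_a\sqrt{f_a(x)f_a(x')}\le1,$$

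$$D_t(x,x')=\sum_au_a(x)u_a(x')^T,\qquad Y_A(x,x')=\frac1n\operatorname{tr}\big(AD_t(x,x')\big).$$

We write $D_t(x)$ and $Y_A(x)$ when $x'=x$, and set $K_t[g]=\int g(x)D_t(x)$. We will repeatedly use

$$\sum_au_a=0,\qquad D_0=P,\qquad \operatorname{tr}D_t(x)\le2n,\qquad \|D_t(x)\|\le2n\max_af_a\le2n\sqrt{H_t},$$

$$|Y_A(x,x')|\le2\|A\|\omega_t,\qquad |Y_A(x,x')|\le\tfrac12\big(Y_{|A|}(x)+Y_{|A|}(x')\big).$$

Set $s=1/\log\log\ell$ and $\kappa_t=n\min(1,1/(\ell t))$. By (2),

$$\int_0^s\kappa_t\,dt\le C,\qquad \int_0^{1/n}\kappa_t\,dt\to0.$$

A process $X_t$ is *negligible* if $\mathbb E\int_0^s|X_t|\,dt\to0$. Bounded processes are negligible. If $\mathbb E|X_t|\le C(\kappa_t+1)$, the times $t\le1/n$ may be ignored.

Consider two Kingman coalescents whose blocks are carried by a common set of ancestors. Call an ancestor *double* if it carries a block of each, and let $J_t$ count the double ancestors. The coalescents form an *$R$-pair* if:

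- the two blocks of each double ancestor separate at rate at least $R$;
- any two blocks, one from each coalescent, come to share an ancestor at rate at most 1;
- the coalescents jump together exactly when two double ancestors merge.

The trees at two sites a distance $R$ apart form an $R$-pair.

**Lemma S1.** *Let $k\ge1$ be an integer and $\Lambda\ge1$.*

*(a) For $t\le1$, with $\bar t=t+1/n$, we have $\mathbb EN_t^k\le C_k\bar t^{-k}$, $\mathbb EH_t^2\le\bar t^2$ and $\mathbb E\max_af_a^k\le C_k\bar t^{k-1}$.*

*(b) In an $R$-pair, the $k$th factorial moment of $J_t$ is at most $C_k(R\min(t,1)^2)^{-k}$.*

*(c) For $t\le1$,*

$$\mathbb E\,n\iint\omega_t^2\le C(\kappa_t+1),\qquad \mathbb E\,n\iint_{|x-x'|>\Lambda/t}\omega_t^2\le C(\kappa_t/\Lambda+1).$$

*Proof.* (a) We have $\mathcal L(N-1)^k\le-\frac12(N-1)^{k+1}$. Jensen's inequality and integration give the first bound. The second follows from $\mathcal LH=1-H$ and $\mathcal LH^2\le2H$.

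For the third, $\mathbb E\sum_a f_a^k$ is the probability that $k$ haplotypes drawn with replacement lie in one block. Exactly $d$ are distinct with probability at most $C_kn^{d-k}$, and these coalesce by time $t$ with probability at most $C_kt^{d-1}$.

(b) Condition at time $t/2$, and let $\bar N$ be the larger block count. Afterwards $J$ is dominated by a process with immigration rate $\bar N^2$ and individual death rate $R$. At time $t$ that process is a binomial plus an independent Poisson variable. Its $k$th factorial moment is at most $(\bar Ne^{-Rt/2}+\bar N^2/R)^k$. Apply (a).

(c) Put $\rho=|x-x'|$. Let $\nu$ and $\nu'$ be the total frequencies, at $x$ and at $x'$, of the double ancestors. Then $\omega^2\le\nu\nu'$. Accounting for splits and mergers gives

$$\mathcal L\nu^2\le-\rho\nu^2+N(x')\big(2\nu+H(x)\big)\le-\frac\rho2\nu^2+\frac{2N(x')^2}\rho+N(x')H(x).$$

Integrate over $[t/2,t]$, use (a), and do the same for $\nu'$. This yields $\mathbb E\omega_t^2\le C(\rho t)^{-2}+C/\rho$. Integrating in $\rho$, with $\omega\le1$ and $n\log\ell\le C\ell$, proves (c). ∎

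Call a random matrix $T\succeq0$ *tame* if $\mathbb E\operatorname{tr}(T-L)_+\le Cn/L+o(n)$ for every fixed $L>0$. Since $(v-L)_+\le v^2/L$, this holds whenever $T=X+X'$ with symmetric terms satisfying $\mathbb E\|X\|_F^2\le Cn$ and $\mathbb E\|X'\|_1=o(n)$.

**Lemma S2.** *If $T$ is tame, $V,V'\succeq\delta I$, and $\mathbb E\|V-V'\|_1\le\eta n+o(n)$, then*

$$\mathbb E\operatorname{tr}\big(|V^{-1}-V'^{-1}|\,T\big)\le C\sqrt\eta\,n+o(n).$$

*Proof.* For $0\preceq A\preceq I/\delta$,

$$\operatorname{tr}(AT)\le L\operatorname{tr}A+\delta^{-1}\operatorname{tr}(T-L)_+.\tag{5}$$

Use $\|V^{-1}-V'^{-1}\|_1\le\delta^{-2}\|V-V'\|_1$ and $L=\eta^{-1/2}$. If $\eta=0$, let $L\to\infty$. ∎

**Lemma S3.** *Continue the tree at $x$ from time $t\le1$ as a Kingman coalescent, and draw a SNP $z$ from it. Let $A$ be symmetric, with $\|A\|\le1$, and conditionally independent of the continuation and the draw given $\mathcal F_t$. Then*

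$$\mathbb E|z^TAz/n-Y_A(x)|\le C(t+1/n)^{1/4}.$$

*Proof.* By Lemma S1(a) and Cauchy–Schwarz, it suffices to bound the conditional mean square by $CNH^{3/2}$. Since $NH\ge1$, we may assume $\sqrt H<f_0$. An eligible clade is then a union of $k$ blocks with $f_0^2/H\le k<N$.

For a uniform $k$-subset of the blocks, let $u$ and $f$ be the sums of the $u_a$ and the $f_a$. With $c_k=k(N-k)/(N(N-1))$,

$$\mathbb Euu^T=c_kD_t(x),\qquad \mathbb Ef(1-f)=c_k(1-H).$$

Thus $\Phi=u^TAu/n-f(1-f)Y_A(x)$ has mean $O(H)$.

The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives

$$\operatorname{Var}\Phi\le\frac1{2N}\sum_{a<b}\mathbb E\big(\Phi\circ(ab)-\Phi\big)^2.$$

A transposition changes $u$ by $0$ or $\pm(u_a-u_b)$. Hence

$$\mathbb E\Phi^2\le Cn^{-2}\,\mathbb E\,u^TAD_t(x)Au+CH\le C\sqrt H.$$

A Kingman tree on $N$ leaves has on average $2N/(k(k+1))$ clades of size $k<N$ (Rosenberg, 2006), and all $k$-subsets are equally likely to be clades. The expected sum of $\Phi^2$ over eligible clades is therefore at most $CNH^{3/2}$. Finally, $f(1-f)\ge f_0/2$ on these clades. ∎

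## S2 Proof of Theorem 3.1 and Proposition 3.2

We solve (4), follow the resolvent of $K_t$ up to time $s$, and then replace $K_s$ by the sampled SNPs. All estimates are uniform in $F$.

**Lemma S4.** *Equation (4) has a unique positive solution, with $c\le\psi\le1/\delta$ and $\bar\lambda\le1/(1+\delta)$. Suppose $c\le\psi'\le C$, and that $\lambda'=\mathbf 1_{F^c}\psi'/(1+\gamma\psi')$ has $\bar\lambda'\le1-c$. Put*

$$r=\log\psi'+\mathcal T\lambda'-\log\big((1-\bar\lambda')/\delta\big).$$

*Then $\int|\psi'-\psi|\le C(\int|r|)^{1/2}$.*

*Proof.* The map $\psi\mapsto\delta^{-1}(1-\bar\lambda)_+e^{-\mathcal T\lambda}$ is continuous and compact on the continuous functions with values in $[0,1/\delta]$. Schauder's theorem gives a fixed point. It satisfies $\bar\lambda\le(1-\bar\lambda)_+/\delta$. The bounds follow, because $\mathcal T$ is uniformly bounded on $L^\infty$ and $L^1$.

The identity

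$$\frac1{1+2\rho}=\int_0^\infty e^{-v}e^{-2\rho v}\,dv\tag{6}$$

shows that $\mathcal T$ is positive semidefinite. Subtract the logarithmic equations for $\psi'$ and $\psi$, and integrate against $\lambda'-\lambda$. All three resulting terms are nonnegative, and the first is at least $c\int(\lambda'-\lambda)^2$. Hence $\int(\lambda'-\lambda)^2\le C\int|r|$. Substituting back gives the estimate, and $r=0$ gives uniqueness. ∎

**Lemma S5.** *For $t\le s$, $\mathbb E\|K_t[1]\|_F^2\le Cn$. Next fix $\Lambda$, and let $1/n\le t\le s$ and $|\rho|\le\Lambda/t$. Put*

$$E(x)=D_t(x,x+\rho)-e^{-|\rho|t}D_t(x),$$

*with $E(x)=0$ if $x+\rho\notin[0,\ell]$. Uniformly in $t$, $\rho$ and deterministic functions $|\varphi|\le C$ and $0\le g\le C$,*

$$\mathbb E\Big\|\int\varphi E\Big\|_1=o(n),\qquad \mathbb E\int\big|\operatorname{tr}\big((\delta I+K_t[g])^{-1}E(x)\big)\big|=o(n).$$

*Proof.* By symmetry take $\rho\ge0$, and write $x'=x+\rho$. Since $\sum_au_a=0$,

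$$\mathcal LD(x,x')=-(1+\rho)D(x,x').$$

With $t'=st$, the matrix

$$X(x,x')=D_t(x,x')-e^{-(1+\rho)(t-t')}D_{t'}(x,x')$$

is therefore a martingale increment. Its jumps are those of $D$, multiplied by factors at most 1.

Consider the Frobenius quadratic variation of $\int\varphi(x)X(x,x+\rho)$ at time $v$. Mergers contribute at rate at most

$$Cn^2\sum_{a,b}\Big(\int\sqrt{f_a(x)f_b(x+\rho)}\Big)^2\le Cn^2\iint\omega_v^2.$$

A split affects an interval of values of $x$ of length at most $\rho$. By Cauchy–Schwarz, splits contribute at rate at most $Cn^2\rho^2\ell^{-1}\int H_v$. Lemma S1 now gives

$$\mathbb E\Big\|\int\varphi X\Big\|_F^2\le Cn\Big(\frac n\ell\log\frac1s+s+\frac{\Lambda^2n}\ell\Big)=o(n).\tag{7}$$

The same computation on $[0,t]$, with $\rho=0$, bounds $K_t[1]$.

The two sites of a haplotype have different ancestors at time $t'$ with probability at most $\rho t'\le\Lambda s$. Thus

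$$\mathbb E\|D_{t'}(x,x')-D_{t'}(x)\|_1\le\mathbb E\sum_a|u_a(x)|\,|u_a(x')-u_a(x)|\le Cn\sqrt{\Lambda s}.$$

So $E(x)$ equals $X(x,x')-e^{-\rho t}X(x,x)$, up to expected nuclear norm $o(n)$. Together with (7) and $\|\cdot\|_1\le\sqrt n\|\cdot\|_F$, this proves the first estimate.

For the second, (7) and Lemma S2 let us replace the resolvent by $A=(\delta I+K_{t'}[g])^{-1}$, which is $\mathcal F_{t'}$-measurable. The martingale increment $\operatorname{tr}(AX)/n$ has quadratic variation rate at most $C+C\rho(H_v(x)+H_v(x'))$. Its variance is at most $C(1+\Lambda)t\to0$. ∎

A merger of $a$ and $b$ changes $K_t[g]$ by

$$\Delta_{ab}[g]=\int g\,(u_au_b^T+u_bu_a^T).$$

For bounded $g$, we have $\|\Delta_{ab}[g]\|_1\le C\theta_{ab}$, where $\theta_{ab}=n\int\sqrt{f_af_b}$. Also $\sum_{a,b}\theta_{ab}^2=n^2\iint\omega_t^2$.

**Lemma S6.** *The process $n^{-1}\sum_{a,b}\theta_{ab}^2\min(1,\theta_{ab})$ is negligible.*

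*Proof.* Let $t\ge1/n$. Cut the chromosome into consecutive intervals of length $\Lambda/t$, the last possibly shorter. Split $\theta=\theta_{ab}$ accordingly as $\sum_i\theta_i$. Then

$$\theta^2\le3\sum_i\theta_i^2+\chi,\qquad \chi=\sum_{|i-j|\ge2}\theta_i\theta_j.$$

Either $\theta^2\le2\chi$, or $\theta^2\le6\sum\theta_i^2\le6(\theta\sum\theta_i^3)^{1/2}$. In both cases,

$$\theta^2\min(1,\theta)\le2\chi+36\sum_i\theta_i^3.$$

Hölder's inequality and $(\sum_af_a^{3/2})^2\le H$ give

$$\sum_{a,b,i}\theta_i^3\le n^3\Big(\frac{\Lambda}{\ell t}\Big)^2\int H_t.$$

By Lemma S1, the process has mean at most $C(\kappa_t/\Lambda+1+\Lambda^2\kappa_tn/\ell)$. Integrate, let $\ell\to\infty$, and then let $\Lambda\to\infty$. ∎

**Lemma S7.** *Let $\lambda$ be deterministic, with $c\le\lambda\le C$ and $\bar\lambda\le1-c$. Put $\psi=\delta^{-1}(1-\bar\lambda)e^{-\mathcal T\lambda}$ and $G=(\delta I+K_s[\lambda/\psi])^{-1}$. Then, at time $s$,*

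$$\mathbb E\int(Y_G-\psi)^2\to0.$$

*Proof.* Define

$$b_t(x)=n\int e^{-2|x-x'|t}\lambda(x')\,\mu(dx'),\qquad \psi_t=\frac{1-\bar\lambda}\delta\exp\Big(-\int_0^tb_v\,dv\Big),\qquad g_t=\frac\lambda{\psi_t}.$$

We have $b_t\le C\kappa_t$, so $\psi_t$ and $g_t$ are bounded above and below. Since $|\partial_xb_t|\le2tb_t$, we also have $|\partial_x\psi_t|\le Ctn/\ell$. By (6),

$$\sup|\psi_s-\psi|\le C(n/\ell)\big(1+\log(1/s)\big)\to0.$$

By Lemma S2, it is enough to prove the claim with $g_s$ and $\psi_s$.

From now on let $G=(\delta I+K_t[g_t])^{-1}$. Call $x$ *good* at time $t$ if $H_t(x)\le\sqrt s$. A bad site stays bad, and bad sites have expected measure $O(\sqrt s)$. Put

$$h=(Y_G-\psi_t)\mathbf 1_{\rm good},\qquad W_t=\int h^2,\qquad A=GK_t[h]G.$$

At time zero, $Y_G=(1-1/n)\psi_0$, so $W_0\to0$. We show that the drift of $W_t$ is at most $C\kappa_tW_t$ plus a negligible process. Gronwall's inequality then proves the lemma.

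*Step 1: bounds on $A$.* As $g_t\ge c$, the matrix $G^{1/2}K_t[1]G^{1/2}$ is bounded. Hence so are $A$ and $K_t[1]^{1/2}AK_t[1]^{1/2}$.

Let $\mathcal K$ be the integral operator with kernel $n^{-1}\operatorname{tr}(GD_t(x)GD_t(x'))$. This kernel is symmetric and nonnegative, with bounded row integrals. Schur's test and the definition of $A$ give

$$\|\mathcal K\|_{L^2\to L^2}\le C,\qquad |Y_A(x,x')|\le\tfrac12\big(\mathcal K|h|(x)+\mathcal K|h|(x')\big).\tag{8}$$

*Step 2: squared jumps.* Splits do not change $D_t(x)$. At a merger, write $\Delta=\Delta_{ab}[g_t]$ and $\theta=\theta_{ab}$, and let $G'$ be the new resolvent. Then

$$G'-G=-G'\Delta G=G(-\Delta+\Delta G'\Delta)G.\tag{9}$$

The jump of $Y_G(x)$ is $d(x)+2u_a^TG'u_b/n$, where $d=Y_{G'-G}$. The squares of the second term sum to at most $C$ over all pairs.

On good sites, $|d|\le C\min(1,\theta s^{1/4})$. By (9) and Step 1, $\int|d|\le C(\theta+\theta^2)/n$. Therefore

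$$\int_{\rm good}d^2\le\frac Cn\big(s^{1/4}\theta^2+\theta^2\min(1,\theta)\big).$$

The sum over pairs is negligible by Lemmas S1(c) and S6. A site that turns bad only decreases $W$. It remains to bound

$$\Gamma=\int h\,(\partial_t+\mathcal L)(Y_G-\psi_t).$$

*Step 3: expansion of the drift.* Write $g=g_t$. The time derivative contributes $\int hb_t\psi_t-\int gb_tY_A$ to $\Gamma$.

Since $\sum_{a<b}\Delta_{ab}[\varphi]=-K_t[\varphi]$, the terms linear in the jumps are bounded. By (9), the remaining terms are

$$\frac1n\sum_{a<b}\Big\{\operatorname{tr}(A\Delta G'\Delta)-\operatorname{tr}\big(G'\Delta G\,\Delta_{ab}[h]\big)\Big\}.$$

As $\|G'-G\|\le C\min(1,\theta)$, Lemma S6 lets us replace $G'$ by $G$.

For $V\in\{A,G\}$, put $M^V_{ab}=u_a(x)^TVu_b(x')$. Direct expansion gives, for bounded $\varphi$,

$$\sum_{a<b}\operatorname{tr}\big(V\Delta_{ab}[\varphi]\,G\,\Delta_{ab}[g]\big)=\iint\varphi(x)g(x')\sum_{a\ne b}\big(M^V_{aa}M^G_{bb}+M^V_{ab}M^G_{ba}\big).$$

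The inner sum differs from $n^2Y_V(x,x')Y_G(x,x')$ by at most $3\|M^V\|_F\|M^G\|_F$. By Step 1,

$$\iint\|M^V\|_F^2=\operatorname{tr}\big(VK_t[1]VK_t[1]\big)\le Cn.$$

Write $\varepsilon=e^{-|x-x'|t}$. Up to negligible terms, we have shown that $\Gamma=\Gamma_1+\Gamma_2$, where

$$\Gamma_1=n\iint g(x)\Big\{g(x')Y_G(x,x')Y_A(x,x')-\varepsilon^2\lambda(x')Y_A(x)\Big\},$$

$$\Gamma_2=n\iint h(x)\Big\{\varepsilon^2\lambda(x')\psi_t(x)-g(x')Y_G(x,x')^2\Big\}.$$

*Step 4: cancellation.* For two kernels, write $\approx$ if $n$ times the double integral of their squared difference is negligible. We claim that

$$Y_G(x,x')\approx\varepsilon\big(\psi_t(x)+h(x)\big),\qquad \varepsilon g(x')\psi_t(x)\approx\varepsilon\lambda(x').\tag{10}$$

For the first relation, use Lemma S5 at distances up to $\Lambda/t$ and Lemma S1(c) beyond, and then let $\Lambda\to\infty$. Bad sites contribute $O(\sqrt s\,\kappa_t)$ in mean. The second relation follows from the bound on $\partial_x\psi_t$.

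Every other factor in $\Gamma_1$ and $\Gamma_2$ is $O(\omega_t+\varepsilon)$. So Cauchy–Schwarz and Lemma S1(c) allow us to substitute (10). Then $\Gamma_2$ becomes

$$-n\iint\varepsilon^2h(x)^2\big(\lambda(x')+g(x')Y_G(x)\big)\le0,$$

and $\Gamma_1$ becomes

$$n\iint\varepsilon g(x)\lambda(x')\big\{Y_A(x,x')-\varepsilon Y_A(x)\big\}+n\iint\varepsilon g(x)g(x')h(x)Y_A(x,x').$$

The first term is negligible. At distances up to $\Lambda/t$, apply the nuclear norm estimate of Lemma S5 with $\varphi(x)=g(x)\lambda(x+\rho)$. Larger distances contribute at most $Ce^{-\Lambda}\kappa_t$.

The kernel $n\varepsilon$ has row integrals at most $2\kappa_t$. By (8), the second term is therefore at most $C\kappa_tW_t$. ∎

We now pass to the SNPs. Add $n$ extra candidates, generated in the same way as $z_0$, and let $T$ be the average of their matrices $zz^T$. Let $p'=\min(p,\lceil n\sqrt{\log\ell}\rceil)$.

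**Lemma S8.** *The first $p'$ SNPs and the extra candidates can be coupled with SNPs $\tilde z_j$ at the same positions so that $\mathbb P(\tilde z_j\ne z_j)\to0$. Given $\mathcal F_s$ and the positions, the trees of the $\tilde z_j$ continue from time $s$ as independent Kingman coalescents. Moreover, $K$ and $T$ are tame.*

*Proof.* Call a pair of ancestors *shared* for $j$ if both carry $x_j$ and both carry $x_i$, for some other sampled site $x_i$.

Start a copy of each tree at time $s$. Copy $j$ follows the mergers of its unshared pairs, and uses independent rate-one clocks for its shared pairs. It *detaches* when one of those clocks rings or a shared pair merges in the graph. After detaching it uses only its own clocks.

In each copy every pair merges at rate 1, and no two copies jump together. Their joint generator is thus that of independent coalescents.

The detachment rate is at most twice the number of shared pairs. By Lemma S1(b), a site at distance $\rho\ge1$ contributes at most $Cs^{-5}\rho^{-2}$ to the probability of detaching by time $1/s$. Averaging over positions, and allowing for a site within distance 1, bounds this probability by

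$$Cs^{-5}(p'+n)/\ell\to0.$$

A tree is still incomplete at time $1/s$ with probability at most $2s$. Using the same ascertainment randomness for each tree and its copy completes the coupling.

Let $\Sigma=\mathbb E[\tilde z\tilde z^T\mid\mathcal F_s]$. Lemma S3 with $A=\operatorname{sign}(\Sigma-K_s[1])$ gives $\mathbb E\|\Sigma-K_s[1]\|_1=o(n)$. An average of $n$ or $p'$ matrices $\tilde z\tilde z^T$ has mean squared Frobenius distance $O(n)$ from $\Sigma$. Undoing the coupling costs $o(n)$ in expected nuclear norm.

If $p'<p$, passing from $p'$ to $p$ SNPs also costs $o(n)$. Indeed, the SNPs are i.i.d. given the graph, so the expected nuclear distance between the two averages is at most $Cn\sqrt{n/p'}$. Tameness now follows from Lemma S5. ∎

**Proof of Theorem 3.1.** The replacements in Lemma S8 change the kinship matrix of $F^c$ by $o(n)$ in expected nuclear norm. Averaging over the extra candidates and applying Lemma S2 to $T$ shows that the information changes by $o(1)$ in mean. We may therefore assume that $p=p'$ and that all trees are conditionally independent after time $s$.

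Let $(\psi,\lambda)$ solve (4), and fix a small $\eta>0$. Set

$$\psi^\eta=\frac{1-\bar\lambda-\eta}\delta e^{-\mathcal T(\lambda+\eta)},\qquad g=\frac{\lambda+\eta}{\psi^\eta},\qquad q=\frac{\mathbf 1_{F^c}}{1+\gamma\psi^\eta}.$$

Then $\psi-C\eta\le\psi^\eta\le\psi$, and hence $\delta\eta\le g-q\le C\eta$. Insert the SNPs one at a time:

$$V_j=\delta I+K_s\Big[g-\frac jpq\Big]+\frac1p\sum_{i\le j}\mathbf 1_{F^c}(x_i)z_iz_i^T.$$

At step $j$, put $G=V_j^{-1}$, $h=(Y_G-\psi^\eta)\mathbf 1_{\rm good}$, $W_j=\int h^2$ and $A=GK_s[h]G$. Step 1 of Lemma S7 applies, with constants depending on $\eta$. That lemma also gives $\mathbb EW_0\to0$.

Let $G^\circ=(V_j-K_s[q]/p)^{-1}$ and $z=z_{j+1}$. In operator norm,

$$G^\circ=G+p^{-1}GK_s[q]G+G^{1/2}O(p^{-2})G^{1/2},$$

and

$$V_{j+1}^{-1}=G^\circ-\mathbf 1_{F^c}(x_{j+1})\frac{G^\circ zz^TG^\circ}{p+z^TG^\circ z}.$$

The increment of $Y_G$ has $L^1$ norm $O(1/p)$, and it is $O(s^{1/4})$ on good sites. Its square contributes $o(1/p)$ to $W_{j+1}-W_j$. Its integral against $h$, multiplied by $p$, is

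$$\int qY_A-\mathbf 1_{F^c}(x_{j+1})\frac{z^TAz/n}{1+\gamma z^TGz/n}+o(1).$$

By Lemma S3 and (8), the expectation of this is

$$\mathbb E\int_{F^c}Y_A\Big(\frac1{1+\gamma\psi^\eta}-\frac1{1+\gamma Y_G}\Big)+o(1)\le C\,\mathbb EW_j+o(1),$$

uniformly in $j$. The discrete Gronwall inequality gives $\mathbb EW_p\to0$.

Finally, remove $K_s[g-q]$ from $V_p$. By Lemma S2, this changes $Y_G$ by at most $C\sqrt\eta+o(1)$ in mean, with $C$ independent of $\eta$. Apply Lemma S3 to $z_0$ and let $\eta\to0$. ∎

**Proof of Proposition 3.2.** We have $\mathcal T1\to\tau$ in $L^1$. For $F=\emptyset$, the constant $\psi'=\mathcal I_0$ therefore has vanishing residual in Lemma S4. Hence $\mathcal I(\emptyset)\to\mathcal I_0$. By the Sherman–Morrison formula, the limit for LMM-simple is $\mathcal I_0/(1+\gamma\mathcal I_0)=w$.

Let $K'=K+z_0z_0^T/p$. Averaging the last limit over the $p+1$ exchangeable SNPs gives $n^{-1}\operatorname{tr}\big(K'(\delta I+K')^{-1}\big)\to w$. Thus $n^{-1}\operatorname{tr}(\delta I+K)^{-1}\to(1-w)/\delta$. Lemma S3 at $t=0$ gives the claim for an independent tree. ∎

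## S3 Proof of Theorem 3.3

Theorem 3.1 concerns a region chosen before the candidate. The next lemma passes to a window around the candidate. Let $S_R$ be the set of SNPs at distance less than $R$ from $x_0$.

**Lemma S9.** *If $R=\ell^\alpha$ with $0<\alpha<1$, then $\mathcal I(S_R)\to\mathcal I_\alpha$ in probability.*

*Proof.* Cut the chromosome into equal cells of length $(1+o(1))\ell^\alpha$, and let $C_0$ be the candidate's cell. It suffices to prove $\mathcal I(C_0)\to\mathcal I_\alpha$ for every $\alpha\in(0,1)$. Indeed, with probability tending to one, the window contains the candidate's cell for any smaller exponent and lies inside it for any larger one.

Give the cells independent uniform labels in $\{1,\dots,k\}$, and put $\phi=1/k$. Let $F_i$ be the union of the cells labelled $i$, and let $i_0$ be the label of $C_0$.

*Step 1: removing all of $F_{i_0}$.* In $\mathcal T1(x)$, the weight of the cell of $x$ tends to $\alpha\tau$. The other cells have total weight tending to $(1-\alpha)\tau$ and largest weight tending to zero. All three limits hold in $L^1(\mu)$. Since the labels are independent,

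$$\mathbb E\int\Big|\mathcal T\mathbf 1_{F_i^c}-\alpha\tau\mathbf 1_{F_i^c}-(1-\alpha)(1-\phi)\tau\Big|\to0.$$

Put

$$\Psi_k(v)=\delta^{-1}\big(1-(1-\phi)v\big)e^{-(1-\alpha)(1-\phi)\tau v},$$

and let $w_k$ be the smallest positive root of $v/(1-\gamma v)=\Psi_k(v)e^{-\alpha\tau v}$. The function equal to $\Psi_k(w_k)$ on $F_i$ and to $w_k/(1-\gamma w_k)$ elsewhere has vanishing expected residual in Lemma S4. Theorem 3.1 gives

$$\mathcal I(F_{i_0})\to\Psi_k(w_k)\quad\text{in mean}.$$

As $k\to\infty$, we have $w_k\to w$ and $\Psi_k(w_k)\to\mathcal I_\alpha$.

*Step 2: restoring the other cells.* Let $K_c$ be the contribution of cell $c$ to $K$. Put $L=\sqrt k$, $K_c^+=(K_c-L)_+$ and $K_c^-=K_c-K_c^+$. Define

$$V=\delta I+\sum_{c\ne C_0}K_c,\qquad V'=V-\sum_{c\ne C_0,\ c\subset F_{i_0}}K_c^-.$$

Average over the labels only, and write $\bar V=\mathbb E_{\rm lab}V'$. Then

$$\bar V\succeq(1-\phi)V,\qquad \mathbb E_{\rm lab}(V'-\bar V)^2\preceq\phi LV.$$

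Expanding about $\bar V$ as in (9), and using $V'\succeq\delta I$, gives

$$\mathbb E_{\rm lab}V'^{-1}\preceq\bar V^{-1}+\frac{\phi L}\delta\bar V^{-1}V\bar V^{-1}\preceq V^{-1}+C\phi L\,I.\tag{11}$$

Next define matrices that do not depend on the candidate:

$$V_i=\delta I+\sum_{c\not\subset F_i}K_c,\qquad A_i=V_i^{-1}-\Big(V_i+\sum_{c\subset F_i}K_c^+\Big)^{-1}.$$

They satisfy $0\preceq A_i\preceq I/\delta$ and $V'^{-1}\succeq V_{i_0}^{-1}-A_{i_0}$.

Rotfel'd's (1969) inequality implies that $X\mapsto\operatorname{tr}(X-L)_+$ is superadditive on positive semidefinite matrices. Hence

$$\sum_i\operatorname{tr}A_i\le\delta^{-2}\operatorname{tr}(K-L)_+.$$

Split $T=\sum_iT_i$ according to the labels of the extra candidates. By (5) at level $\sqrt L$, superadditivity and tameness,

$$\mathbb E\,z_0^TA_{i_0}z_0=\mathbb E\sum_i\operatorname{tr}(A_iT_i)\le C\sqrt L\,\mathbb E\operatorname{tr}(K-L)_++C\,\mathbb E\operatorname{tr}(T-\sqrt L)_+\le\frac{Cn}{\sqrt L}+o(n).$$

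Together with (11), this shows that the nonnegative difference $\mathcal I(F_{i_0})-\mathcal I(C_0)$ has mean at most $Ck^{-1/4}+o(1)$. Let $k\to\infty$. ∎

To bound other exclusion rules, we show that the genome outside a window says little about the candidate. Condition on the positions. Let $\mathcal O$ be generated by the positions, the graph restricted to sites at distance at least $R$ from $x_0$, and the SNPs at those sites.

**Lemma S10.** *Let $R=\ell^\alpha$ with $0<\alpha<1$. Let $z,z'$ be conditionally independent copies of $z_0$ given $\mathcal O$. For every fixed integer $k\ge1$,*

$$\mathbb E(z^Tz'/n)^{2k}\le\ell^{o(1)}R^{-k}.$$

*Proof.* *Step 1: the two trees form an $R$-pair.* Call an ancestor *outer* if it carries material outside the window. The outer ancestors, with that material, form a Markov process on their own. Given its path, the blocks at $x_0$ evolve as follows, where a block is *free* if its ancestor is not outer.

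- A free block joins each outer ancestor, and each other free block, at rate 1. Blocks in the same ancestor merge.
- If a block's ancestor has outer material on only one side, the nearest at distance $d\ge R$, the block becomes free at rate $d$.
- If it has outer material on both sides, at distances $d_-,d_+\ge R$, the outer process splits it in this gap at rate $d_-+d_+$. The block then follows the left part with probability $d_+/(d_-+d_+)$.
- At every other transition of the outer process, the block's new ancestor is determined.

Run these rules twice, independently, on the same outer path. Each run is a Kingman coalescent. The blocks of a double ancestor separate at rate $2d$ or $2d_-d_+/(d_-+d_+)$, and both rates are at least $R$. Blocks from different runs come together at rate at most 1. The runs merge simultaneously exactly when two double ancestors merge.

*Step 2: the overlap stays small.* Let $M_{ij}=u_i^Tu'_j/n$, indexed by the blocks of the two runs, and put

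$$Q_t=\|M\|_F^2=n^{-2}\operatorname{tr}(D_tD'_t)\le4\max_if_i.$$

A merger of $i,i'$ in the first run adds $2(MM^T)_{ii'}$ to $Q$, and similarly for the second run. A merger of double ancestors $a,b$ adds both of these terms and also $2(M_{aa}M_{bb}+M_{ab}M_{ba})$.

The rows and columns of $M$ sum to zero. The drift of $Q$ is therefore at most

$$\Big(\sum_{a\ \rm double}M_{aa}\Big)^2\le\min(4,J_tQ_t).$$

Each jump is $O(Q)$, and the squared jumps, weighted by their rates, sum to $O(Q^2)$. Hence

$$\mathcal LQ^j\le C_jQ^j+jQ^{j-1}\min(4,JQ).$$

Fix $0<\epsilon<\alpha/4$, and set $t_1=\ell^{2\epsilon}/R$ and $t_2=\ell^{-2\epsilon}$. For $t\in[t_1,t_2]$, Lemma S1(b) and Markov's inequality give $\mathbb P(J_t>\ell^{-\epsilon}/t)=O(\ell^{-r})$ for every $r$. Thus

$$\frac d{dt}\mathbb EQ_t^j\le\Big(C_j+\frac{j\ell^{-\epsilon}}t\Big)\mathbb EQ_t^j+O(\ell^{-r}).$$

Gronwall's inequality and Lemma S1(a) yield $\mathbb EQ_{t_2}^j\le C_jt_1^{j-1}$.

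Except with probability $O(\ell^{-r})$, all blocks at time $t_2$ have frequency below $f_0$. Both SNP clades are then unions of blocks, so $(z^Tz'/n)^2\le CN_{t_2}N'_{t_2}Q_{t_2}$. By Cauchy–Schwarz and Lemma S1(a),

$$\big(\mathbb E(z^Tz'/n)^{2j}\big)^{1/j}\le C_j\,\ell^{6\epsilon+1/(2j)}/R.$$

The left side increases with $j$. Taking $j\ge k$ large and $\epsilon$ small proves the lemma. ∎

**Proof of Theorem 3.3.** (a) For fixed $\alpha'\in(0,1)$, the window of radius $\ell^{\alpha'}$ contains $p^{\alpha'+o(1)}$ SNPs with probability tending to one. Sandwich the nearest $m$ SNPs between two windows and apply Lemma S9. For $\alpha=0$, Proposition 3.2 gives the lower bound.

(b) Condition on the independent randomness of the rule. Take $R=\ell^{\alpha'}$ with $\alpha<\alpha'<1$. The matrix

$$A=(\delta I+K_{-(S\cup S_R)})^{-1}-(\delta I+K_{-S_R})^{-1}$$

is positive semidefinite and $\mathcal O$-measurable. It has rank at most $m$ and norm at most $1/\delta$.

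Put $\Sigma_0=\mathbb E[z_0z_0^T\mid\mathcal O]$. Then $\mathbb E\|\Sigma_0\|_F^2=\mathbb E(z^Tz')^2$, so Lemma S10 gives

$$\mathbb E\big[\mathcal I(S\cup S_R)-\mathcal I(S_R)\big]=\frac1n\mathbb E\operatorname{tr}(A\Sigma_0)\le\ell^{o(1)}\sqrt{m/R}\to0.$$

By monotonicity and Lemma S9, $\mathcal I(S)\le\mathcal I_{\alpha'}+o_P(1)$. Let $\alpha'\downarrow\alpha$. ∎

## S4 Proof of Theorem 3.4

Take $R=\ell^{\alpha'}$ with $4\alpha<\alpha'<1$. Let $Z$ have columns $z_j$ for $j\notin S_R$, and put

$$G=(\delta I+ZZ^T/p)^{-1},\qquad r_j=z_j^TGz_0/n.$$

The vectors $v_j=Gz_j/\sqrt n$ are $\mathcal O$-measurable and bounded. Cauchy–Schwarz for tensors gives

$$\mathbb E[r_j^{2k}\mid\mathcal O]=\Big\langle v_j^{\otimes2k},\ \mathbb E\big[(z_0/\sqrt n)^{\otimes2k}\mid\mathcal O\big]\Big\rangle\le C^k\,\mathbb E\big[(z^Tz'/n)^{2k}\mid\mathcal O\big]^{1/2}.$$

Sum over $j$, apply Lemma S10, and take $k$th roots. Since $k$ is arbitrary,

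$$\mathbb E\max_jr_j^2\le\ell^{o(1)}R^{-1/2}.$$

We have the ridge representation

$$n\,\mathcal I(S_R)=\min_\xi\Big\{\delta^{-1}|z_0-Z\xi|^2+p|\xi|^2\Big\},$$

with minimizer $\xi_j=(n/p)r_j$. The same minimum over vectors that vanish on $S$ equals $n\,\mathcal I(S\cup S_R)$.

Let $\xi_S$ be the part of the minimizer supported on $S$. Setting this part to zero raises the objective by exactly $\delta^{-1}|Z\xi_S|^2+p|\xi_S|^2$. For $|S|\le m$, that is at most $Cnm^2\max_jr_j^2$. Hence

$$\max_{|S|\le m}\mathcal I(S)\le\mathcal I(S_R)+Cm^2\max_jr_j^2.$$

The last term has mean at most $\ell^{2\alpha-\alpha'/2+o(1)}\to0$. Apply Lemma S9 and let $\alpha'\downarrow4\alpha$. ∎
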